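# Infection and Immunization Dynamics Is Worst-Case Optimal for Well-Supported Equilibria of Large Standard Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infection and immunization dynamics (InImDyn) searches for dominant sets at a linear cost per step. On a symmetric $n\times n$ matrix with entries in $[0,1]$ it reaches an $\varepsilon$-well-supported equilibrium in $O(\varepsilon^{-2})$ steps and $O(n\varepsilon^{-2})$ time. We prove that, for small $\varepsilon$ and large $n$, both bounds are optimal among all randomized algorithms. If $n\ge\varepsilon^{-5}$, every algorithm must read $\Omega(n\varepsilon^{-2})$ entries in the worst case, even for affinity matrices with zero diagonal. Up to a factor $\log^2(1/\varepsilon)$, the same holds for the weaker goal of an $\varepsilon$-Nash equilibrium, that is, of a small Frank–Wolfe gap. If $n\ge\varepsilon^{-50}$ and the diagonal is unrestricted, an $\varepsilon$-well-supported equilibrium requires $\Omega(\varepsilon^{-2})$ exact matrix–vector products.

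## 1 Introduction

The dominant-set approach to clustering [1] looks for local maximizers of $\mathbf x^\top A\mathbf x$ over the standard simplex, where $A$ is a symmetric affinity matrix. This is a standard quadratic program (StQP). In practice one runs a game dynamics and stops at an approximate equilibrium. Rota Bulò, Bomze and Pelillo [2,3] introduced InImDyn for this purpose. One of its steps reads a single column of $A$, while a step of the replicator dynamics reads the whole matrix.

A cheap step does not by itself make a fast algorithm. Another method might sample the affinities more cleverly, or use full products $A\mathbf v$ to get by with far fewer iterations. It might also jump to a saddle point without climbing the payoff at all. We show that on large instances none of this helps in the worst case.

Call a state $\varepsilon$-*well-supported* if every strategy it uses is within $\varepsilon$ of a best reply, and $\varepsilon$-*Nash* if this holds on average. For symmetric matrices with entries in $[0,1]$, InImDyn attains both goals with $O(\varepsilon^{-2})$ columns. For sufficiently small $\varepsilon$ we prove the following lower bounds, valid for randomized algorithms of unlimited computing power.

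| Goal | Resource | Lower bound | Assumptions |
|---|---|---|---|
| $\varepsilon$-well-supported | entries of $A$ | $\Omega(n\varepsilon^{-2})$ | $n\ge\varepsilon^{-5}$; holds even with zero diagonal |
| $\varepsilon$-Nash | entries of $A$ | $\Omega(n\varepsilon^{-2}/\log^2(1/\varepsilon))$ | $n\ge\varepsilon^{-5}$; holds even with zero diagonal |
| $\varepsilon$-well-supported | products $A\mathbf v$ | $\Omega(\varepsilon^{-2})$ | $n\ge\varepsilon^{-50}$; diagonal unrestricted |

The first two rows are Theorem 2 and the third is Theorem 3. Thus, for well-supported equilibria in these regimes, InImDyn is optimal both in running time and in the number of payoff evaluations. We have not tried to optimize the constants or the exponents $5$ and $50$.

The upper bound is essentially known. InImDyn coincides with the away-step Frank–Wolfe method [4], and rates of order $\varepsilon^{-2}$ for nonconvex Frank–Wolfe methods appear in [4,5,6]. Lacoste-Julien [5] noted that it was unclear how to obtain a matching lower bound. Theorem 2 gives one, up to logarithms, already for quadratic objectives.

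Earlier lower bounds concern other problems or other regimes. The classical sparsity bound for Frank–Wolfe methods is $\Omega(1/\varepsilon)$ iterations [7]. The $\Omega(\varepsilon^{-2})$ bound of Carmon et al. [8] uses non-quadratic functions and hides them by rotations, which do not preserve the simplex. Babichenko and Rubinstein [9] proved polynomial communication lower bounds for mixed equilibria of two-player potential games. Ghosh and Hollender [10] showed that our problem is CLS-complete when $\varepsilon$ is exponentially small. In the other direction, $\varepsilon$-Nash equilibria of zero-sum games can be found with $\tilde O(\varepsilon^{-2/3})$ products [11], well below the rate of the classical dynamics.

Our hard games contain a long hidden path. Everything off the path must be led back to its start, an idea used by Hubáček and Yogev [12] and in [9]. Here this has to be done with a quadratic form whose coefficients are bounded. Moreover, a path that gains $\varepsilon$ per step has only $O(1/\varepsilon)$ steps, so each step must itself be made $1/\varepsilon$ times more expensive. The proof of Theorem 3 also uses the chain principle of [8] and the analysis of adaptive queries to a Gaussian matrix from [13].

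## 2 Basics of Approximate Equilibria

Let $A$ be a symmetric $n\times n$ payoff matrix and $\Delta$ the standard simplex. For $\mathbf x\in\Delta$ we write $\sigma(\mathbf x)$ for the support, $\pi(\mathbf x)=\mathbf x^\top A\mathbf x$ for the population payoff, and $\mathbf x(T)=\sum_{i\in T}x_i$ for the *mass* of a set $T$. The *regret* of strategy $i$ is
$$r_i=\max_j\,(A\mathbf x)_j-(A\mathbf x)_i .$$
The state $\mathbf x$ is $\varepsilon$-*Nash* if $\sum_i x_ir_i\le\varepsilon$. It is $\varepsilon$-*well-supported* ($\varepsilon$-WS) if $r_i\le\varepsilon$ for all $i\in\sigma(\mathbf x)$.

Every $\varepsilon$-WS state is $\varepsilon$-Nash, and characteristic vectors of dominant sets are $0$-WS. The $\varepsilon$-WS states are the $\varepsilon$-KKT points of the StQP in the sense of [10], while $2\sum_i x_ir_i$ is the Frank–Wolfe gap. If the stopping measure $\sum_i\min\{x_i,\pi(\mathbf x)-(A\mathbf x)_i\}^2$ of [2] is at most $\varepsilon^2$, then $\mathbf x$ is $\varepsilon$-Nash. We often use the fact that, in an $\varepsilon$-Nash state, the strategies of regret at least $\delta$ have mass at most $\varepsilon/\delta$.

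An algorithm accesses $A$ adaptively, either by asking for entries, as in [14], or by asking for exact products $A\mathbf v$ with $\mathbf v\in\mathbb R^n$. It must succeed with probability at least $1/2$ on every admissible matrix. Its cost is the largest number of queries it makes. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

An *affinity matrix* is symmetric, has entries in $[0,1]$ and has zero diagonal. For entry queries the last condition costs nothing.

**Proposition 1.** *Let $M$ be symmetric of order $n'$ with entries in $[-1,1]$, and let $2n'\le n\le3n'$. There is an affinity matrix $A$ of order $n$, each entry of which is determined by one entry of $M$, such that an $\varepsilon$-Nash ($\varepsilon$-WS) state of $A$ yields, without queries, a $4\varepsilon$-Nash ($4\varepsilon$-WS) state of $M$.*

*Proof.* Replace strategy $i$ by a block of $k_i\in\{2,3\}$ copies. Let $B$ equal $M_{ij}$ between blocks $i\ne j$. On block $i$ let it equal
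$$M_{ii}\mathbf 1\mathbf 1^\top-\lambda_i(I-\mathbf 1\mathbf 1^\top/k_i),\qquad \lambda_i=k_i(1+M_{ii})/(k_i-1)\ge0 .$$
Then $B$ has diagonal $-1$ and entries in $[-1,3]$. Put $A=(B+\mathbf 1\mathbf 1^\top)/4$.

Let $\mathbf z$ be the vector of block masses of $\mathbf x$. For $a$ in block $i$ we have $(B\mathbf x)_a=(M\mathbf z)_i-\lambda_i(x_a-z_i/k_i)$. So the lightest copy earns at least $(M\mathbf z)_i$, the heaviest earns at most $(M\mathbf z)_i$, and $\mathbf x^\top B\mathbf x\le\mathbf z^\top M\mathbf z$. Both claims follow. ∎

## 3 The Cost of InImDyn

With the pure selection function, InImDyn picks a strategy $i$ maximizing $a=|(A\mathbf x)_i-\pi(\mathbf x)|$, where below-average strategies count only if they are in the support. It then maximizes $\pi$ on the feasible segment from $\mathbf x$ in the ascent direction $\mathbf d=\pm(\mathbf e^i-\mathbf x)$. A step takes $O(n)$ time and uses only the column $A\mathbf e^i$ [2]. For completeness we give the standard argument (cf. [4,6]) in the form we need.

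**Proposition 2.** *If $A$ is symmetric with entries in $[0,1]$, then InImDyn started at a vertex reaches an $\varepsilon$-WS state within $16/\varepsilon^2$ steps.*

*Proof.* If $\mathbf x$ is not $\varepsilon$-WS, then $a>\varepsilon/2$. Since $\mathbf d^\top A\mathbf d\ge-2$, we have $\pi(\mathbf x+t\mathbf d)-\pi(\mathbf x)\ge2ta-2t^2$. When $\mathbf d=\mathbf e^i-\mathbf x$, the value $t=a/2$ is feasible. Otherwise the step either removes $i$ from the support or ends at the maximizer over all $t\ge0$.

Hence a step either shrinks the support or gains at least $a^2/2>\varepsilon^2/8$. No step decreases $\pi$, so there are at most $8/\varepsilon^2$ steps of the second kind. Each of them adds at most one strategy to the support, which bounds the number of the others. ∎

## 4 A Game with a Single Exit

We build a game in which the population is driven along a path of groups. Strategies of sign $+$ carry it forward. When a distinguished root strategy has substantial mass, strategies of sign $-$ take over and carry it back to the start. This removes the saddle points between the root and the path. Small tolls expel whatever mass lags behind.

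Fix $\kappa=10^{-3}$ and $\tau=10^{-7}$. The parameters are $\alpha>0$, integers $J,D\ge1$ and an odd $L\ge3$. Put $c_j=(2^j-1)\alpha/10$. We always assume
$$\alpha(J+1)(L+1)\le\tau,\qquad c_J\le\tau. \tag{1}$$

**Strategies.** Level $0$ consists of the *true group* $S_0=\{o\}$, where $o$ is the *root*. Each level $\ell=1,\dots,L$ has one true group $S_\ell$ and, if $\ell$ is even, also $D-1$ *false groups*. All groups of level $\ell$ are *children* of $S_{\ell-1}$ and *siblings* of one another. Two distinct groups are *adjacent* if they are parent and child, or siblings.

A group of level $\ell\ge1$ has one member of each *type* $(\pm,j)$, $0\le j\le J$. Its weight is
$$\mu=1+\tau+\alpha\big((J+1)\ell+j\big)\ \text{ for }(+,j),\qquad \mu=1-\alpha\big((J+1)\ell-j\big)\ \text{ for }(-,j).$$
The root has weight $1$ and no sign. There may also be any number of *dummies*, which have a sign but no group. Let $Y$ be the set of all these strategies.

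**Payoffs.** The *toll* $c(s,t)$ equals $c_j$ in two cases:

- $s$ has type $(+,j)$ and $t$ lies in the parent or in a sibling of the group of $s$;
- $s$ has type $(-,j)$ and $t$ lies in a child of the group of $s$.

All other tolls are zero. If $s,t$ lie in the same true group or in adjacent groups, let
$$N_{st}=\mu_s\mu_t-c(s,t)-c(t,s). \tag{2}$$
For $t\notin S_0\cup S_1$, let $N_{ot}=N_{to}$ be $1-\kappa$ if $t$ has sign $-$, and $1-2\kappa$ if it has sign $+$. All remaining entries are zero, including those inside a false group.

By (1), the weights lie in $[1-\tau,1+2\tau]$ and the entries (2) lie in $[1-4\tau,1+5\tau]$. If $t$ lies in a false group $T$ and $t^*$ is the member of the same type in the true sibling, the definition gives
$$N_{t^*u}\ge N_{tu}\ \text{ for all }u,\qquad N_{t^*u}\ge N_{tu}+\tfrac12\ \text{ for }u\in T. \tag{3}$$

**Theorem 1.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $\boldsymbol\omega$ be a $\gamma$-Nash state of $N$, with $\gamma\le\gamma_0\alpha$, in which the false groups of each level have total mass at most $1/100$. Suppose that (a) $\boldsymbol\omega$ is $\gamma$-WS, or (b) $c_J\ge\tau/4$. Then $\boldsymbol\omega(S_L)\ge1/20$.*

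*Proof.* Write $P_s=(N\boldsymbol\omega)_s$ and $q=\omega_o$. We bound regrets by $r_t\ge P_s-P_t$ for a suitable $s$. A set is *negligible* if it has mass $O(\gamma)$. Ignoring it changes payoffs by $O(\gamma)$. Throughout, $\gamma_0$ is small enough to absorb such terms.

*Step 1: $q<3/4$.* We have $P_o\ge q+(1-2\kappa)(1-q)$. Suppose $q\ge3/4$. Then every $t\notin S_0\cup S_1$ has
$$r_t\ge\kappa q-(2\kappa+5\tau)(1-q)\ge\kappa/5,$$
so these strategies form a negligible set. The member $s$ of type $(+,0)$ of $S_1$ satisfies $N_{su}-N_{ou}\ge\tau/2$ for all $u\in S_0\cup S_1$. Hence $r_o\ge\tau/2-O(\gamma)$, contradicting $qr_o\le\gamma$.

*Step 2: some true group is heavy.* For $t\ne o$, let $\varphi(t)$ be the mass of the non-root strategies that lie neither in the group of $t$ nor in an adjacent group. For a dummy this is $1-q$. Since $P_t\le(1+5\tau)(1-\varphi(t))$ and $P_o\ge1-2\kappa$,
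$$r_t\ge\varphi(t)-3\kappa. \tag{4}$$
By Step 1, some $t\neq o$ has $r_t\le4\gamma$. Its group and the adjacent groups therefore carry non-root mass at least $0.24$. They include at most three true groups, and false groups of at most one level. So some $S=S_\ell$ with $\ell\ge1$ has mass at least $1/20$. We assume $\ell<L$ and derive a contradiction.

Let $B_+$ be the union of the parent and the siblings of $S$, and $B_-$ the union of its children. By (4), the complement of $\{o\}\cup S\cup B_+\cup B_-$ is negligible.

*Step 3: the direction of motion.* Let $d=-$ if $\ell\ge2$ and $q>1/40$, and let $d=+$ otherwise. Call $B=B_d$ the *rear* and $F=B_{-d}$ the *front*.

If $d=+$ and $\ell\ge2$, then the root is negligible. Indeed, let $s\in S$ have type $(-,0)$. The difference $N_{su}-N_{ou}$ equals $-\kappa$ for $u=o$, is at least $\kappa-4\tau$ on $S$, and is at least $-9\tau$ on $B\cup F$. Thus
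$$r_o\ge\kappa/20-\kappa/40-9\tau-O(\gamma)\ge\kappa/50 .$$

The strategies of sign $-d$ in $S\cup B$ also form a negligible set. Compare such a $t$ with the member $s$ of type $(d,0)$ of the same group. Note that $s$ pays no toll and that $c(u,s)=c(u,t)$ for all $u$.

- If $d=+$, then $\mu_s-\mu_t\ge\tau$. So $N_{su}-N_{tu}$ is at least $\tau/2$ on $S$ and is nonnegative elsewhere, except possibly at a negligible root. Hence $r_t\ge\tau/40-O(\gamma)$.
- If $d=-$, the difference is $\kappa$ at the root and at least $-4\tau$ elsewhere. Hence $r_t\ge\kappa/40-4\tau$.

Call the strategies not discarded so far *active*. They are the members of sign $d$ of $S\cup B$, all of $F$, and the root if $\ell=1$ or $d=-$. When $\ell=1$ we have $B=\{o\}$.

*Step 4: the tolls are large.* Let $\rho=\boldsymbol\omega(B)$, let $s_j\in S$ have type $(d,j)$, and put $Z=\sum_jc_j\omega_{s_j}$. For $j<J$,
$$P_{s_{j+1}}-P_{s_j}=\alpha\sum_{u\in S\cup B\cup F}\mu_u\omega_u-\frac{2^j\alpha\rho}{10}.$$
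By Steps 1 and 2 the sum is at least $1/5$. So each $s_j$ with $j<J$ and $2^j\rho\le1$ has regret at least $\alpha/10$, and together these have mass at most $10\gamma_0$.

The other $s_j$ therefore have mass at least $1/40$. Each of them has $j\ge1$, hence $c_j\ge2^j\alpha/20$, and satisfies $j=J$ or $2^j\rho>1$. It follows that
$$Z\ge\alpha/400,\qquad \rho Z\ge\tfrac1{40}\min\{\rho c_J,\ \alpha/20\}. \tag{5}$$

*Step 5: the rear is negligible.* Let $t\in B$ be active. If $t$ lies in a sibling of $S$, take $s=t^*$. Otherwise take $s=s_0$. In both cases $\mu_s\ge\mu_t$, so $N_{su}-N_{tu}\ge c_j$ for $u=s_j$.

We claim that $N_{su}\ge N_{tu}$ for every other active $u$. For $s=t^*$ this is (3). For $s=s_0$, which pays no toll, there are four cases.

- If $u\in F$, then $N_{tu}\le1-\kappa\le N_{su}$.
- If $u\in B$ lies in a sibling of $S$, then $t$ lies in the parent, and $c(u,s)=c(u,t)$.
- If $u$ is any other active member of $B$, then $c(u,s)=0$, so $N_{su}=\mu_s\mu_u\ge N_{tu}$.
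- If $u=o$ and $d=-$, both entries equal $1-\kappa$.

Thus $r_t\ge Z-O(\gamma)$. Under (a), this exceeds $\gamma$ by (5), so no active member of $B$ is used and $\rho=O(\gamma)$. Under (b), summing $\omega_tr_t$ over the active rear gives $\rho Z=O(\gamma)$. The minimum in (5) then cannot be $\alpha/20$. So $\rho c_J=O(\gamma)$, and again $\rho=O(\gamma)$.

*Step 6: the front invades.* Let $s$ be the member of type $(d,0)$ of $S_{\ell+1}$ if $d=+$, and of $S_{\ell-1}$ if $d=-$. Let $t\in S$ have sign $d$. Then $\mu_s\ge\mu_t+\alpha$, and $s$ pays no toll. Consider the remaining opponents $u$.

- If $u\in S$ has sign $d$, then $c(u,s)=0$, so $N_{su}-N_{tu}\ge\alpha/2$.
- If $u$ lies in the group of $s$, then $N_{su}=\mu_s\mu_u\ge N_{tu}$.
- If $u$ lies in another group of $F$, then one of $s,t$ lies in its parent and the other in a sibling. So $c(u,s)=c(u,t)$ and $N_{su}\ge N_{tu}$.
- If $u=o$ and $d=-$, then $N_{so}\ge1-\kappa=N_{to}$.

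The members of sign $d$ of $S$ have mass at least $1/25$, and we have shown that each has regret at least $\alpha/50-O(\gamma)$. This contradicts $\gamma\le\gamma_0\alpha$. ∎

## 5 Hiding the Path

In $N$, a true group is betrayed by its internal entries. We erase them and restore their effect through helper strategies, which are hard to locate. Let $N^0$ be $N$ with the blocks $S_\ell\times S_\ell$, $\ell\ge1$, set to zero.

Take an integer $k\ge1$ and a number $\beta\ge0$ with $k\beta\le1$. Level $\ell\ge1$ receives $k_\ell$ *slots* of helpers, where $k_\ell=k$ for even $\ell$ and $k_\ell=1$ for odd $\ell$. The first slot has one member and each further slot has $D$. One member of each slot is *marked*. We also add any number of dummy helpers and one slack strategy $z$.

For a state $\mathbf x$, let $\mathbf y$ be its restriction to $Y$ and let $m=\mathbf x(Y)$. For a given level $\ell$, whose index we often omit, define:

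- $\Phi$, the mass of all its groups, and $h=\sum_{s\in S_\ell}\mu_sy_s\le2\Phi$;
- $a_i$, the mass of its $i$th slot, and $b_i$, the mass of the marked member of that slot;
- $\Gamma$, the adjacency matrix of the path on $1,\dots,k_\ell$, and $R=(I-\Gamma/4)^{-1}$.

By the Neumann series, $R\ge I$ entrywise and its row sums are at most $2$. So $\theta=(R_{k_\ell k_\ell})^{-1/2}$ lies in $[1/2,1]$. The symmetric matrix $M$ is defined by the quadratic form
$$\mathbf x^\top M\mathbf x=\mathbf y^\top N^0\mathbf y+2m(1-m)-30m^2-\sum_{\text{dummy helpers}}x_i^2+\sum_{\ell\ge1}Q_\ell,$$
$$Q_\ell=-\sum_ia_i^2+2\beta\Phi\sum_ia_i+\frac12\sum_{i<k_\ell}b_ib_{i+1}+2\theta\,b_{k_\ell}h,$$
where $1-m$ stands for the mass outside $Y$. Its entries lie in $[-30,30]$.

Put $\mathbf g=\Gamma\mathbf b/4+\theta h\,\mathbf e^{k_\ell}\ge0$. The slack strategy earns $m$, and a dummy helper $i$ earns $m-x_i$. A member of slot $i$ earns $m+\beta\Phi-a_i$, plus $g_i$ if it is marked. A strategy $s\in Y$ of level $\ell\ge1$ earns
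$$(N\mathbf y)_s+1-31m+\beta\sum_ia_i+\mathbf 1[s\in S_\ell]\,\mu_s(\theta b_{k_\ell}-h). \tag{6}$$
For the root and the dummies of $Y$, the last two terms are absent.

Let $\mathbf x$ be $\varepsilon$-Nash with $\varepsilon$ small, and let $\nu$ be the regret of $z$. Since
$$Q_\ell\le-\tfrac12\|\mathbf a\|^2+6\Phi\|\mathbf a\|\le18\Phi^2,$$
we get $m-\varepsilon\le\mathbf x^\top M\mathbf x\le2m-12m^2$. Moreover, the root earns at least $1-31m$ and at most $m+\nu$. Therefore
$$(1-\nu)/32\le m\le1/11. \tag{7}$$

We use two settings of the parameters. In the first, false groups are too few to hold much mass.

**Proposition 3.** *Let $k=1$, $\beta=0$, $D\le1/\alpha$ and $\alpha\ge C_1\varepsilon$, where $C_1$ is a large absolute constant. Suppose that $\mathbf x$ is $\varepsilon$-WS for $M$, or that it is $\varepsilon$-Nash and $c_J\ge\tau/4$. Then $\mathbf x(S_L)\ge1/660$.*

*Proof.* Here $\theta=1$ and each level has a single helper. For a helper $f$, let $h_f$ be the value of $h$ at its level, or $0$ for a dummy. Put $e_f=x_f-h_f$. Then $r_f=\nu+e_f\ge0$, so $x_fe_f=e_f^2+h_fe_f\ge-\nu h_f$. Summing the weighted regrets outside $Y$ gives $\nu(1-m)-2\nu m\le\varepsilon$. By (7), $\nu\le2\varepsilon$ and $m\ge1/33$.

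Let $\boldsymbol\omega=\mathbf y/m$, and denote its regrets in the game $N$ by $r^N_s$. For $s\in S_\ell$ with helper $f$, formula (6) gives
$$\lambda-(N\mathbf y)_s=r_s+\mu_s(r_f-\nu),\qquad \lambda=32m+\nu-1 .$$
For the other $s\in Y$ the last term is absent. Hence $\max_s(N\mathbf y)_s\le\lambda+2\nu$ and
$$m\,r^N_s\le r_s+\mu_sr_f+2\nu, \tag{8}$$
where the middle term occurs only for $s\in S_1\cup\dots\cup S_L$.

For each helper, either $h_f\le x_f$ or $r_f\le\nu$. So $h_fr_f\le x_fr_f+\nu h_f$. Multiplying (8) by $y_s$ and summing, we obtain $m^2\sum_s\omega_sr_s^N\le\varepsilon+4m\nu\le2\varepsilon$. If $\mathbf x$ is $\varepsilon$-WS and $y_s>0$, the same alternative gives $r_f\le2\varepsilon$, so $mr^N_s\le9\varepsilon$. Thus $\boldsymbol\omega$ is $\gamma$-Nash, respectively $\gamma$-WS, with $\gamma=O(\varepsilon)$.

By (3), each member of a false group $T$ has $r^N_t\ge\boldsymbol\omega(T)/2$. So $\sum_T\boldsymbol\omega(T)^2\le2\gamma$, and the false mass of a level is at most $\sqrt{2D\gamma}$. This is at most $1/100$ for large $C_1$, and Theorem 1 applies. ∎

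In the second setting $D$ is arbitrary. The false groups are now expelled by a signal that must pass through all the slots in turn.

**Proposition 4.** *Let $\beta=10^5\varepsilon$, $k=\lfloor1/\beta\rfloor$ and $\alpha\ge C_2\varepsilon$, where $C_2$ is a large absolute constant. If $\mathbf x$ is $\varepsilon$-WS for $M$, then $\mathbf x(S_L)\ge1/660$.*

*Proof.* Suppose $\nu>\varepsilon$. Then every used strategy earns more than $m$. So $z$ and the dummy helpers are unused, and $a_i\le\beta\Phi+g_i$ for every slot. Summing over a level gives $\sum_ia_i\le\Phi+\frac12\sum_ia_i+2\Phi$, that is, $\sum_ia_i\le6\Phi$. Then $1-m\le6m$, contradicting (7).

Hence $\nu\le\varepsilon$ and $m\ge1/33$. Every strategy earns at most $m+\varepsilon$, and every used one at least $m-\varepsilon$. For each slot this yields
$$|a_i-\beta\Phi-g_i|\le\varepsilon. \tag{9}$$
If $g_i>\varepsilon$, the unmarked members are unused and $b_i=a_i$. Otherwise $b_i\le a_i\le\beta+2\varepsilon$. In both cases $\boldsymbol\eta=\mathbf b-\mathbf g$ satisfies $|\eta_i|\le2\beta$. From $\mathbf b=R(\theta h\mathbf e^{k_\ell}+\boldsymbol\eta)$ and the choice of $\theta$ we get
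$$\theta b_{k_\ell}-h=\theta\,(R\boldsymbol\eta)_{k_\ell}. \tag{10}$$
So the last two terms of (6) are $O(\beta)$, and $\boldsymbol\omega=\mathbf y/m$ is $O(\varepsilon)$-WS for $N$.

Suppose the false groups of some level have $\boldsymbol\omega$-mass above $1/100$. Then $\beta\Phi>30\varepsilon$, and (9) gives $a_i\ge29\varepsilon$ for all slots of that level. We have $b_1=a_1$. If $b_i=a_i$, then $g_{i+1}\ge b_i/4>\varepsilon$, so $b_{i+1}=a_{i+1}$. By induction and (9), $\eta_i\ge29\varepsilon$ for all $i$. The quantity (10) is therefore at least $14\varepsilon$.

By (3) and (6), every false strategy $t$ of this level earns more than $\varepsilon$ less than $t^*$. None of them can be used, which is a contradiction. So Theorem 1 applies. ∎

**Random placement.** To obtain a matrix of order $n$, fix the positions of $o$ and $z$. Divide the other positions evenly into three classes, for sign $+$, sign $-$ and helpers. Number the groups of each level and the members of each slot. Place all group and slot members by a uniformly random injection that respects the classes, and fill the rest with dummies. Independently, choose the index of each true group and of each marked member uniformly at random.

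We will always place at most $n/8$ members. So, given the positions of some of them, any other one is uniform over at least $n/8$ positions.

Let $M^\emptyset$ be the matrix obtained when all positions other than $o,z$ hold dummies. It is not random. The difference $M-M^\emptyset$ has zero diagonal and is a sum of *edges*, each of weight at most $3$ in absolute value. An edge joins

1. members of adjacent groups,
2. two members of one slot,
3. a slot member and a group member of the same level (only if $\beta>0$),
4. the marked members of consecutive slots, or
5. the marked member of the last slot of a level and a member of its true group.

Edges between sibling groups, and edges between a group and its parent, do not depend on which of the siblings is true.

## 6 A Lower Bound on the Number of Affinities

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-5}$. On affinity matrices of order $n$, a randomized algorithm needs at least $cn/\varepsilon^2$ entries to find an $\varepsilon$-WS state, and at least $cn/(\varepsilon^2\log^2(1/\varepsilon))$ entries to find an $\varepsilon$-Nash state.*

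*Proof.* Apply Proposition 1 to $M/30$ with $n'=\lfloor n/2\rfloor$. It then suffices to treat algorithms that query the random matrix $M$ of order $n'$ and aim at accuracy $120\varepsilon$. We may fix the algorithm's random choices.

Let $\alpha=C\varepsilon$, where $C\ge120C_1$ is a large constant. Take $k=1$, $\beta=0$ and $D=\lfloor1/\alpha\rfloor$. For the first claim let $J=1$. For the second let $J$ be maximal with $c_J\le\tau$, so that $c_J\ge\tau/4$ and $J=O(\log(1/\varepsilon))$. Let $L=2\Lambda+1$ be maximal subject to (1), so that $L=\Theta(1/(\alpha J))$. There are $O(\alpha^{-2})$ placed members and $E=O(LD^2J^2)$ edges. By Proposition 3, a correct output gives $S_L$ mass at least $1/660$.

We simulate the algorithm in phases $p=1,\dots,\Lambda$. The data $\xi_p$ consist of the positions of all groups of level at most $2p$, together with the helper positions and true indices of the levels below $2p$. The edges not determined by $\xi_p$ are of two kinds:

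- *exit edges*, which join $S_{2p}$ to its helper or to $S_{2p+1}$;
- *remote edges*, for which $\xi_p$ gives the position of neither end.

In phase $p$ we answer from $M$ with the remote edges deleted. The phase ends when an exit edge has been queried, or after
$$t=\big\lfloor Dn'/(160(2J+3))\big\rfloor$$
queries. The simulation agrees with the real run as long as no remote edge is queried.

The run before phase $p$ is a function of $\xi_p$. So is the list of at most $t$ queries made in phase $p$ if no exit edge is met. So is the output, if the algorithm halts during the phase. Condition on $\xi_p$.

A listed query is an exit edge only if one of its ends lies in the true group of level $2p$ and the other is one of $2J+3$ unrevealed positions. This has probability at most $16(2J+3)/(Dn')$. Hence a phase ends at an exit edge with probability at most $1/10$. By Markov's inequality, more than $\Lambda/2$ phases do so with probability at most $1/5$. Outside this event, an algorithm with fewer than $\Lambda t/2$ queries halts during some phase.

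A listed query is a remote edge with probability $O(E/n^2)$. Over all phases these probabilities add up to
$$O(\Lambda tE/n^2)=O(L^2D^3J/n)=O(\alpha^{-5}/n)=O(C^{-5}).$$

Finally, the positions of $S_L$ are unrevealed in every phase. An output determined by $\xi_p$ gives it expected mass $O(J/n)$. The probability that any of these $\Lambda$ outputs is correct is therefore $O(\Lambda J/n)$.

For large $C$ and small $\varepsilon_0$, the three bounds add up to less than $1/2$. So at least $\Lambda t/2=\Omega(n/(\varepsilon^2J^2))$ queries are needed. ∎

In particular, for $n\ge\varepsilon^{-5}$, every method that reads $O(1)$ columns per iteration needs $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ iterations in the worst case to bring the Frank–Wolfe gap below $\varepsilon$. This covers the standard, pairwise, away-step and fully corrective Frank–Wolfe methods started at a vertex, with any step sizes.

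## 7 From Entries to Matrix–Vector Products

The replicator dynamics, mirror ascent and accelerated first-order methods use full products $A\mathbf v$. A single such product could expose every edge of $M$. We prevent this with noise that is too small to affect $\varepsilon$-equilibria, but large enough to cover an edge whose ends are both unknown.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-50}$. On symmetric matrices of order $n$ with entries in $[0,1]$, a randomized algorithm needs at least $c/\varepsilon^2$ exact matrix–vector products to find an $\varepsilon$-WS state.*

*Proof.* Choose $\beta$, $k$ and $\alpha=\Theta(\varepsilon)$ as in Proposition 4 for accuracy $66\varepsilon$. Let $J=1$ and $D=\lfloor n^{1/6}\rfloor$, and let the odd number $L$ be maximal subject to (1). Then $Lk=\Theta(\varepsilon^{-2})$. There are $O(LkD)\le n/8$ placed members and $O(LkD^2)$ edges.

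Let $W$ be an independent symmetric Gaussian matrix whose entries on and above the diagonal are independent and centered, with variance $2$ on the diagonal and $1$ elsewhere. Put
$$A=(M+\delta W+32\cdot\mathbf 1\mathbf 1^\top)/64,\qquad \delta=\varepsilon/(10\sqrt{\log n}).$$
With probability $1-O(1/n)$, all entries of $\delta W$ are at most $\varepsilon$ in absolute value. In that case $A$ is admissible, and an $\varepsilon$-WS state of $A$ is $66\varepsilon$-WS for $M$. It therefore gives $S_L$ mass at least $1/660$.

*Stages.* Split the random placement into stages $\xi_1,\dots,\xi_K$, level by level. An odd level is one stage, which reveals the positions of its group and its helper. An even level has $k+1$ stages. The first reveals the positions of all its groups and slots. The next $k-1$ reveal the marked indices of slots $2,\dots,k$ in order. The last reveals the true index. Thus $K=\Theta(\varepsilon^{-2})$, and $S_L$ is revealed at stage $K$.

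We assign a stage to each end of each edge. An end is *indexed* if it is specified as the marked member of a slot other than the first, or as a member of the true group of an even level. Such ends occur only in edges of kinds 4 and 5 and in edges from an even level to the next level, so there are $O(Lk)$ of them. An indexed end gets the stage of its index. The root gets stage $0$, and any other end gets the stage of its position. By inspection of the five kinds of edges, the stages of the two ends of an edge differ by at most one.

Let $M_t$ be $M^\emptyset$ plus all edges whose ends both have stage at most $t$. It is determined by $\xi_1,\dots,\xi_t$. Both ends of every edge of $M-M_t$ have stage at least $t$. Given $\xi_1,\dots,\xi_{t-1}$, such an end occupies any fixed position with probability at most $1/D$ if it is indexed, and at most $8/n$ otherwise.

For a fixed unit vector $\mathbf v$ we have $\|(M-M_t)\mathbf v\|\le3\sum(|v_i|+|v_j|)$, where the sum runs over the edges $ij$ of $M-M_t$. Minkowski's inequality gives
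$$\mathbb E\big[\|(M-M_t)\mathbf v\|^2\,\big|\,\xi_1,\dots,\xi_{t-1}\big]^{1/2}=O\big(LkD^{-1/2}+LkD^2n^{-1/2}\big)=O\big(\varepsilon^{-2}n^{-1/12}\big). \tag{11}$$

*Comparison of two experiments.* Fix the random choices of an algorithm that makes $T<K$ queries and outputs a point of $\Delta$. Extend it arbitrarily to inadmissible inputs. We may assume that its queries $\mathbf v_1,\dots,\mathbf v_T$ are orthonormal. Let $\Pi_t$ be the projection onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_{t-1}$. Since $A$ is symmetric, the new information in the $t$th answer is
$$\Pi_tM\mathbf v_t+\delta\,\Pi_tW\mathbf v_t .$$

In any fixed orthonormal basis, the first row of $W$ is independent of the complementary principal block, which is again a Gaussian matrix of the same kind. By induction (cf. [13]), conditionally on the placement and on the earlier answers, $\Pi_tW\mathbf v_t$ is centered Gaussian with covariance $\Pi_t+\mathbf v_t\mathbf v_t^\top$. On the range of $\Pi_t$ this covariance is at least the identity.

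In the *ideal experiment*, the $t$th answer has the same conditional covariance but mean $\Pi_tM_t\mathbf v_t$. There $\mathbf v_t$ depends on the placement only through $\xi_1,\dots,\xi_{t-1}$, so (11) applies to it. Consider the joint laws of the placement and the answers. The chain rule for relative entropy yields
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\sum_{t=1}^T\frac{\mathbb E_{\rm ideal}\|(M-M_t)\mathbf v_t\|^2}{2\delta^2}=O\big(\varepsilon^{-8}n^{-1/6}\log n\big)=O\big(n^{-1/150}\log n\big).$$

Since $T<K$, the ideal output depends on the placement only through $\xi_1,\dots,\xi_{K-1}$. It gives $S_L$ expected mass $O(1/n)$, and hence mass at least $1/660$ with probability $O(1/n)$. By Pinsker's inequality, the corresponding probability in the real experiment tends to zero as $n\to\infty$. For small $\varepsilon_0$, this rules out success with probability $1/2$ on every admissible matrix. So at least $K=\Omega(\varepsilon^{-2})$ products are needed. ∎

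Theorem 3 concerns well-supported states only, because the signal in Proposition 4 relies on every used strategy having small regret. Together with Proposition 2, it shows that for this goal and in this regime, arbitrary products save at most a constant factor over the single columns that InImDyn reads.
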